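# Cluster Analysis with Many Overlapping Clusters: Sharp Thresholds for Prior Distributions on Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the number of clusters may be proportional to the sample size, the clusters overlap and the partition of the sample cannot in general be recovered. We determine exactly how much overlap still permits consistent inference on the number of clusters and on their sizes, and which priors on partitions reach this limit. No restriction is placed on the number or the sizes of the clusters. Let $N=n\sigma^d$ measure the overlap in a $d$-dimensional normal product partition model. The uniform, Ewens-Pitman and Jensen-Liu priors are consistent if and only if $N(\log n)^{d/2}\to0$. The hierarchical uniform prior, as originally specified, is consistent if and only if $N\to0$. With a flatter prior on the number of clusters, it is consistent if and only if $N=o\{(\log n)^2(\log\log n)^{d/2}\}$, and beyond this point no procedure of any kind is consistent. When the distributions of the errors and of the cluster centers are unknown, the exact limit is $(\log n)^2$.

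**Keywords:** Consistency, Hierarchical uniform prior, Microclustering, Minimax lower bounds, Product partition models

## 1 Introduction

Consider a sample $\mathbf y=(y_1,\dots,y_n)$ formed by an unknown number $p$ of clusters, each scattered around its own center. Casella, Moreno and Girón (2014), hereafter CMG, distinguish three objects of inference: the partition of the sample, its *configuration* (the list of cluster sizes), and $p$. They argue that the prior on partitions is the decisive ingredient. As an objective choice they propose the *hierarchical uniform prior* (HUP), under which all configurations with the same $p$ are equally likely.

Their comparison of priors keeps $p$ bounded, and it finds the HUP and the Ewens-Pitman prior both consistent. A growing $p$ is considered only for comparisons between two given partitions, where the prior plays no part. This leaves open the situation in which priors disagree the most. If nothing is known about the number or the sizes of the clusters, when can the data determine them, and which priors let the data do so?

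We answer both questions for clusters of scale $\sigma$ whose centers are spread over a region of unit volume in dimension $d$. The answer depends on the *overlap*
$$N=n\sigma^d,$$
which is roughly the average number of observations in a region the size of one cluster. Consistency means that the number of clusters, and the numbers of clusters of each size, are learned with total error $o(n)$, whatever the true partition. Table 1 gives the results.

Table 1: Necessary and sufficient conditions for consistency in the normal model.

| Procedure | Condition |
|---|---|
| Uniform, Ewens-Pitman or Jensen-Liu prior | $N=o\{(\log n)^{-d/2}\}$ |
| HUP with the Poisson-Intrinsic prior on $p$ | $N=o(1)$ |
| HUP with the Poisson-Jeffreys prior on $p$ | $N=o\{(\log n)^2(\log\log n)^{d/2}\}$ |
| Best possible procedure | $N=o\{(\log n)^2(\log\log n)^{d/2}\}$ |

### 1.1 Background

Most of the theory on the number of clusters concerns a fixed finite mixture. A prior on the number of components then gives consistency (Nobile 1994), while Dirichlet and Pitman-Yor mixtures do not (Miller and Harrison 2014; Ascolani 2026). Ohn and Lin (2023) let the number of separated components grow like $\log n/\log\log n$, and Gassiat and Naulet (2026) obtain minimax error rates for the exact order of a separated normal mixture.

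A number of clusters proportional to $n$ is typical of record linkage, where it is called microclustering. Priors for this regime are developed by Zanella et al. (2016), Betancourt et al. (2022) and Beraha and Favaro (2025). The work closest to ours is Johndrow et al. (2018). They show that, even with $n$ known and equally spaced centers in the unit interval, the proportion of correct allocations is about $2\Phi\{1/(2N)\}-1$. Accurate allocation thus requires $N\to0$. Their simulations suggest that a population size can sometimes be estimated when allocation is poor, and they ask which functionals of the partition are estimable. A related loss of information under superposition is studied by Duval (2014) for compound Poisson processes. We know of no earlier sharp threshold for unrestricted cluster sizes, or for any of the priors in Table 1.

Several of our tools come from elsewhere. Counting objects through empty cells goes back at least to Whang et al. (1990). Extrapolation of generating functions by complex analysis is used in population recovery and trace reconstruction (Polyanskiy et al. 2017; Nazarov and Peres 2017). Poissonization and moment matching are standard in lower bounds for support size (Wu and Yang 2019). The small number of configurations underlies the universal codes of Orlitsky et al. (2004), and Santhanam et al. (2014) show that Ewens-Pitman priors are not universal in that sense. The passage from tests to posteriors is that of Schwartz (1965).

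### 1.2 An Example

Take $n$ singleton clusters with centers drawn from the unit interval, and let $\sigma=(\log n)^2/n$. A typical observation has of the order of $(\log n)^2$ others within one standard deviation, so proximity says very little about common origin. By Theorem 4, none of the four priors compared by CMG concentrates the posterior of $p/n$ near its true value 1.

CMG also describe a Poisson-Jeffreys prior on $p$, which they set aside because of its flat tail. By Theorem 3, the HUP built on that prior does concentrate at the right value, here and for every other true partition.

### 1.3 Summary

Section 2 defines the models, and Section 3 computes the mass that each prior gives to a configuration. Section 4 finds the limit that applies to all procedures, and Section 5 finds the threshold of each prior. Section 6 discusses the scope of the results. The longer proofs are collected in the appendix.

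## 2 Configurations, Sampling Models and Consistency

A partition $\mathbf r=(r_1,\dots,r_n)$ has $p$ clusters, of sizes $n_1,\dots,n_p$. Its configuration is $c=(c_1,c_2,\dots)$, where $c_m$ is the number of clusters of size $m$. We compare configurations by
$$\Delta(c,c')=\sum_{m\ge1}|c_m-c'_m|\ \ge\ |p-p'|.$$
Configurations are partitions of the integer $n$, so there are at most $e^{\pi\sqrt{2n/3}}\le e^{3\sqrt n}$ of them.

Given $\mathbf r$, the observations are
$$y_i=\theta_{r_i}+\sigma\varepsilon_i,\qquad i=1,\dots,n,$$
where all centers $\theta_j\in\Theta=[0,1]^d$ and all errors $\varepsilon_i$ are independent, and $\sigma=\sigma_n$ is given. We treat two sample spaces together: the *line*, where $d=1$, and the *torus*, where $d\ge1$ is fixed and observations are read modulo 1. Fix $B\ge1$.

**Normal model.** The errors are $N_d(0,\mathbf I)$. The centers have a known density $h$, which is $B$-Lipschitz on $\Theta$ and satisfies $1/B\le h\le B$ there. We put $T_n=(\log n)^2(\log\log n)^{d/2}$.

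**Nonparametric model.** The center $\theta_j$ has an unknown density $h_j\le B$, which is $B$-Lipschitz on $\Theta$. The errors in cluster $j$ have an unknown common law $F_j$ with $E|\varepsilon|^2\le d$. Both may vary between clusters, and $\sigma$ is only an upper bound on the scale. We put $T_n=(\log n)^2$.

A *specification* is a partition together with a choice of the $(h_j,F_j)$ allowed by the model.

All our priors are uniform on the partitions with a given configuration. Let $P_c$ denote the law, and the density, of $\mathbf y$ averaged over those partitions. In the nonparametric model we also average over a prior for the $(h_j,F_j)$. Then $\pi(c|\mathbf y)\propto\pi(c)P_c(\mathbf y)$. We call the prior *consistent* if, for every $\epsilon>0$,
$$\max_c\ E_c\,\pi\{c':\Delta(c,c')>\epsilon n\mid\mathbf y\}\to0 .$$
The posterior of $c$ is symmetric in the observations, so its law is the same under every partition with configuration $c$.

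For a set $\mathcal F$ of configurations and a test function $0\le\chi\le1$, keeping only one term in the denominator of the posterior gives
$$E_c\,\pi(\mathcal F|\mathbf y)\le E_c(1-\chi)+\frac1{\pi(c)}\sum_{c'\in\mathcal F}\pi(c')E_{c'}\chi. \tag{1}$$

## 3 Priors on the Configurations

The uniform, Ewens-Pitman and Jensen-Liu priors give a partition a probability proportional to
$$w=n^{-n},\qquad w=\frac{\lambda^p}{n!}\prod_j(n_j-1)!,\qquad w=\lambda^{p-1}(\lambda+p)\prod_j(\lambda+j)^{-n_j},$$
respectively. Here $\lambda>0$ is fixed, and in the last formula the sizes may be sorted in either direction.

The HUP is $\pi(c)=\pi(p)/b(n,p)$, where $b(n,p)$ counts the configurations with $p$ clusters. CMG derive two priors on $p\in\{1,\dots,n\}$, the Poisson-Jeffreys and the Poisson-Intrinsic:
$$\pi^J(p)\propto\frac{\Gamma(p+1/2)}{p!},\qquad \pi^I(p)\propto\frac1{p!}\int_0^\infty x^{p-1/2}e^{-2x}\cosh(2\sqrt x)\,dx .$$
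We have used ${}_0F_1(1/2,x)=\cosh(2\sqrt x)$. Call the resulting priors HUP-J and HUP-I.

**Lemma 1.** *Uniformly in $c$:*

(a) *for the HUP-J, $\log\pi(c)=O(\sqrt n)$;*

(b) *for the HUP-I, $\log\pi(c)=-p\log2+O(\sqrt n)$;*

(c) *for the uniform, Ewens-Pitman and Jensen-Liu priors,*
$$-\sum_j\log n_j!-O(n\log\log n)\ \le\ \log\pi(c)+p\log n\ \le\ O(n\log\log n).$$

*Proof.* We have $1\le b(n,p)\le e^{3\sqrt n}$ and $\Gamma(p+1/2)/p!\asymp p^{-1/2}$, which gives (a). For (b), use also $1\le\cosh(2\sqrt x)\le\exp(\sqrt p+x/\sqrt p)$.

For (c), there are $n!/(\prod n_j!\prod c_m!)$ partitions with configuration $c$. Since $p!/\prod c_m!$ counts certain compositions of $n$, it lies in $[1,2^n]$. Hence $\sum\log c_m!=p\log n+O(n)$. Each of the three weights satisfies
$$w\ge n^{-n}e^{-O(n)},\qquad w\,n!\big/\textstyle\prod_j n_j!\le e^{O(n)}(1+\log n)^n,$$
where the multinomial theorem is used for the Jensen-Liu weight. So the unnormalized mass of $c$ obeys the stated bounds. The normalizing constant is $e^{O(n\log\log n)}$. To see this, sum the upper bound over $c$, and apply the lower bound to a configuration with $O(n/\log n)$ clusters of size at most $\log n$. □

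## 4 What the Sample Reveals about the Configuration

**Theorem 1.** *In either model, suppose that $N/T_n\to0$. For every $\epsilon>0$ there is a possibly randomized estimator $\hat c$ such that, for large $n$ and every specification,*
$$\Pr\{\Delta(\hat c,c)>\epsilon n\}\le\exp(-n^{2/3}).$$

*Proof.* See Appendix A.2. □

**Theorem 2.** *In either model, suppose that $\limsup N/T_n>0$. There is an $\epsilon>0$ such that every sequence of estimators $\hat p$ satisfies*
$$\limsup_{n\to\infty}\ \sup\ \Pr\{|\hat p-p|>\epsilon n\}\ge1/2,$$
*where the supremum is over specifications.*

*Proof.* See Appendix A.3. □

An informal account explains the form of $T_n$. The probability that a window is empty determines the local number of clusters. It can be as small as $e^{-N}$, so it is visible only up to $N\approx\log n$. If each observation is first retained with probability $s$, empty windows stay visible for $s$ up to $\delta\approx(\log n)/N$. Analytic continuation from $[0,\delta]$ to $s=1$ turns an error $n^{-a}$ into roughly $n^{-a\delta}$. This is small when $N=o\{(\log n)^2\}$. With normal errors, deconvolution shrinks the window by a further factor $\sqrt{\log\log n}$ in each coordinate.

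Theorem 2 shows that nothing more can be gained. In its proof, a background of clusters with sizes of order $\log n$ hides a change of order $n$ in the number of clusters.

## 5 The Effect of the Prior on the Tolerance to Overlap

**Theorem 3.** *In the normal model, the HUP-J is consistent if and only if $N/T_n\to0$. In the nonparametric model it is consistent when $N/T_n\to0$, whatever the prior on the $(h_j,F_j)$.*

*Proof.* Apply (1) with $\chi=\Pr\{\Delta(\hat c,c)\le\epsilon n\mid\mathbf y\}$ and $\mathcal F=\{c':\Delta(c,c')>2\epsilon n\}$. Theorem 1 and Lemma 1(a) give
$$E_c\,\pi(\mathcal F|\mathbf y)\le\exp\{-n^{2/3}+O(\sqrt n)\}. \tag{2}$$
Conversely, if the prior is consistent, the posterior median of $p$ has error $o(n)$ in probability, uniformly in the partition. Theorem 2 then forces $N/T_n\to0$. □

In the normal model, therefore, the HUP-J is consistent whenever any procedure is, and it needs no tuning.

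**Remark 1.** An unknown variance is also covered. Suppose the centers have density $h$ and the errors are normal with unknown scale $\tau\in[n^{-B},\sigma]$, where $n\sigma^d=o\{(\log n)^2\}$. Give $\tau$ the prior proportional to $d\tau/\tau$. Then (2) holds on average over $\tau$. The scales within a factor $1+1/n$ of a given $\tau_0$ have prior mass at least $n^{-2}$, and their sampling laws are within $O(n^{-1/2})$ of that of $\tau_0$ in total variation. Hence consistency holds uniformly in $\tau_0$.

The other priors stop much earlier.

**Theorem 4.** *Consider the normal model with $\sigma\ge n^{-B}$.*

(a) *The HUP-I is consistent if and only if $N\to0$.*

(b) *Each of the uniform, Ewens-Pitman and Jensen-Liu priors is consistent if and only if $N(\log n)^{d/2}\to0$.*

*When the relevant condition fails, the posterior of $p/n$ does not concentrate at 1 for a sample of $n$ singletons.*

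*Proof.* See Appendix A.4. □

## 6 Discussion

The thresholds in Table 1 follow the three orders of magnitude in Lemma 1. A prior can penalize a configuration by $n\log n$, by $n$, or by $\sqrt n$ on the logarithmic scale. Among the priors considered, only the last penalty is always overcome by the data once the clusters overlap. We add three comments.

1. Uniformity over configurations is what makes the HUP-J optimal. The proof of Theorem 3 applies to any prior with $\min_c\pi(c)\ge\exp(-n^{2/3}/2)$.

2. For bounded $p$, the Poisson-Jeffreys and Poisson-Intrinsic priors differ by bounded factors. Replacing one by the other does not affect consistency in the setting of CMG.

3. Our loss is on the scale of $n$, so the results do not address the exact value of a small $p$. The centers have a proper distribution on a bounded set, in place of the intrinsic priors of CMG. The lower bound uses that the overlap has the same order throughout this set, and it does not cover a known normal distribution of centers. The estimator of Theorem 1 serves to construct tests, and we make no claim about computing it or the posterior efficiently.

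## Appendix A Technical Details

Throughout, $k=\lceil\log n\rceil$, $n$ is large, and $\varphi$ is the standard normal density. We write $g_\omega(x)=\omega^dg(\omega x)$ for a dilation. Fix an even Schwartz probability density $K$ whose Fourier transform is supported in the unit ball. A normalized square of the transform of a smooth even bump function will do. For a power series, $\|\cdot\|$ is the sum of the absolute values of its coefficients. Constants $C$ do not depend on $n$ or on the specification.

### A.1 Preliminary Lemmas

**Lemma 2.** *Fix $\eta\in(0,1)$. There are a cube $I$ and a real function $u$, with $|u|\le k$ and support in $\{|x|\le k\}$, such that for every allowed error law the functions $v(t)=Eu(t+\varepsilon)$ and $w(t)=Eu(t+\varepsilon)^2$ satisfy*
$$0\le v\le1,\qquad w\le\sqrt k\,v,\qquad \int|v-1_I|\le\eta|I| .$$
*The volume of the cube is $|I|\asymp k^2/T_n$, with constants depending on $\eta$.*

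*Proof.* In the nonparametric model take $u=1_I$, with $I$ of side $L=2d/\eta$. Then $w=v$ and $\int|v-1_I|\le2L^{d-1}E\|\varepsilon\|_1\le\eta|I|$.

In the normal model put $D=k^{1/(2d+8)}$ and $\omega=\sqrt{\log D}$. Let $I$ be the centered cube of side $L/\omega$, and let $v_0=1_I*K_\omega$. Then $0\le v_0\le1$. By scaling, $\int|v_0-1_I|\le\eta|I|/2$ for a large fixed $L$.

Define $u_0$ by $\hat u_0(\xi)=\hat v_0(\xi)e^{|\xi|^2/2}$, so that $u_0*\varphi=v_0$. This transform is supported in $|\xi|\le\omega$, and its derivatives of order at most $d+3$ are bounded by $\omega^Ce^{\omega^2/2}$. Hence $|u_0(x)|\le D(1+|x|)^{-d-3}$. Put
$$\rho=D^{-d-1},\qquad u_1=u_01_{\{|x|\le D\}},\qquad u=\frac{u_1+\rho1_{\{|x|\le2D\}}}{1+2\rho},\qquad g=1_{\{|x|\le2D\}}*\varphi .$$
We have $|u_1*\varphi-v_0|\le D^{-d-2}$, so $v\le1$.

We claim that $u_1*\varphi\ge-\rho g/2$. For $|x|\le2D$ this follows from $g\ge1/4$. For $|x|=2D+t$ with $t>0$, it follows from
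$$|u_1*\varphi(x)|\le CD^{d+1}e^{-(t+D)^2/2},\qquad g(x)\ge C^{-1}e^{-(t+2)^2/2}.$$
Thus $v\ge\rho g/3\ge0$, and $w\le4D^2g\le12D^{d+3}v\le\sqrt k\,v$. Finally, $\int|v-v_0|=O(1/D)=o(|I|)$. □

**Lemma 3.** *There is an absolute constant $a_0>0$ with the following property. If a polynomial $f$ satisfies $|f|\le1$ on $\{|1-s|\le1\}$ and $|f|\le e^{-t}$ on $[0,\delta]$, where $t\ge0$ and $0<\delta\le1/10$, then $|f|\le e^{-a_0\delta t}$ on $\{|1-s|\le1/2\}$.*

*Proof.* This is the classical two-constants argument. Put $\zeta=s/(2-s)$, $\delta'=\delta/(2-\delta)$ and $\xi=(\zeta^2-\delta'^2)^{1/2}$. The map $s\mapsto\xi$ takes the disc slit along $[0,\delta]$ conformally onto the right half-plane, and the slit corresponds to $[-i\delta',i\delta']$.

If $|1-s|\le1/2$, then $\operatorname{Re}\zeta\ge1/3$, $|\zeta|\le3$ and $|\xi-\zeta|\le3\delta^2$. The Poisson integral at $\xi$ of the indicator of $[-i\delta',i\delta']$ is therefore at least $a_0\delta$. Apply the maximum principle to the subharmonic function $\log|f|$, which is bounded above. □

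The next lemma is a local form of Beurling's balayage argument for band-limited functions.

**Lemma 4.** *Let either $f=\varphi$ and $\omega=3\sqrt{\log k}$, or $f=K_\omega$ with $\omega\ge1$ fixed. There is a constant $a_1>0$ with the following property. If a finite set $X$ comes within $a_1/\omega$ of every point of the ball $\{|t-\theta|\le k^{2/3}\}$, then there are real numbers $\alpha_x$ with*
$$\sum_{x\in X}|\alpha_x|\le2,\qquad\Big\|f(\cdot-\theta)-\sum_{x\in X}\alpha_xf(\cdot-x)\Big\|_{L^1}\le\frac1k .$$

*Proof.* Let $V$ be a real Schwartz function with $\hat V=1$ on the unit ball. Then $\|f-V_\omega*f\|_{L^1}\le k^{-2}$. Indeed, the difference vanishes when $f=K_\omega$. When $f=\varphi$, the derivatives of its transform up to order $d+1$ have $L^1$ norms $O(e^{-\omega^2/4})$.

Let $U$ be the restriction of $V_\omega$ to $\{|x|\le\sqrt k\}$, so that $\|V_\omega-U\|_{L^1}\le k^{-2}$. For $t$ in the ball, let $x(t)$ be a nearest point of $X$, and put $\mu_t=U(\cdot-t)-U(\cdot-x(t))$. Then
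$$f(\cdot-t)=f(\cdot-x(t))+\int f(\cdot-s)\mu_t(s)\,ds+e_t,\qquad\|e_t\|_{L^1}\le4k^{-2}.$$
For small $a_1$ we have $\|\mu_t\|_{L^1}\le a_1\|\nabla V\|_{L^1}+2k^{-2}\le1/2$, and $\mu_t$ is supported within $2\sqrt k$ of $t$.

Start at $t=\theta$ and apply this identity $l=\lceil2\log_2k\rceil$ times, each time inside the remaining integral. All points used stay in the ball. The coefficients placed on $X$ have total size at most $\sum_{i\ge0}2^{-i}=2$. The error is at most $8k^{-2}+2^{-l}\le1/k$. □

**Lemma 5.** *Let $0<\delta\le A/k$ and*
$$Q(z)=\sum_{m\ge0}Q_mz^m=(1-z)^{10}\Big(\frac{1-z}{1+\delta-z}\Big)^k .$$
*Then $Q(1)=Q'(1)=0$, $Q_0\ge e^{-A}$, and, for all $l\ge1$,*
$$\|Q/(1-z)^k\|\le2^{10}\delta^{-k},\qquad \|Q\|+\|Q/(1-z)^6\|\le C_A,\qquad\sum_{m\ge l}m|Q_m|\le C_A\,l^{-1/2}.$$

*Proof.* The first assertions are immediate. The series $(1+\delta-z)^{-k}$ has positive coefficients with sum $\delta^{-k}$, which gives the first norm bound.

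Put $w=1-z$ and $g=\{w/(w+\delta)\}^k$. For $|z|\le1$ we have $|w+\delta|\ge|w|$. Since $g'/g=k\delta/\{w(w+\delta)\}$ as a function of $w$,
$$|g|\le1,\qquad|g'|\le A|w|^{-2},\qquad|g''|\le A^2|w|^{-4}+2A|w|^{-3}.$$
So $w^4g$ and $w^{10}g$, with their first two derivatives, are bounded on the disc by a constant depending only on $A$. By Parseval's identity, the coefficients $q_m$ of either function satisfy $\sum(1+m)^4q_m^2\le C_A$. The Cauchy-Schwarz inequality gives the remaining bounds. □

A *description* of $\mathbf y$ is a partition together with a center for each cluster. Given $\eta,\rho>0$, call it *tight* if all but at most $\eta n$ observations are at distance less than $\rho\sigma$ from their centers. Call a center *isolated* if it is farther than $4\rho\sigma$ from all the others, and call the description *sparse* if all but at most $\eta n$ centers are isolated.

**Lemma 6.** *Suppose that $\mathbf y$ has a tight and sparse description with configuration $c$, and a tight description with configuration $c'$. Then $p'\ge p-3\eta n$ and $\Delta(c,c')\le3(p'-p)+16\eta n$.*

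*Proof.* Call an observation regular if it is within $\rho\sigma$ of its center in both descriptions. At most $2\eta n$ are irregular. Call a cluster of the first description clean if its center is isolated and all its members are regular. There are $q\ge p-3\eta n$ clean clusters.

By the triangle inequality, a cluster of the second description that meets a clean cluster contains no regular observation from outside it. Hence $p'\ge q$, and at most $p'-q$ clean clusters are split in the second description. Of the others, at most $2\eta n$ gain members. The two partitions thus share at least $2q-p'-2\eta n\ge2p-p'-8\eta n$ clusters. Finally, $\Delta(c,c')$ is at most $p+p'$ minus twice the number of shared clusters. □

**Lemma 7.** *Let $y_1,\dots,y_n$ be independent and identically distributed. Let $G$ be symmetric, with $0\le G\le C_0n$, $E\{G(y_1,y_2)|y_1\}\le C_0$ and $EG(y_1,y_2)\to1$. There is an $a=a(C_0)\in(0,1/4)$ such that, with probability at least $1/2$,*
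$$\sum_{i\ne j;\ i,j\notin S}G(y_i,y_j)\ge0.9\,n^2\qquad\text{for every }S\text{ with }|S|\le2an .$$

*Proof.* Since $EG^2\le C_0^2n$, the sum over all $i\ne j$ has variance $O(n^3)$. It therefore exceeds $0.95n^2$ with probability tending to one.

Put $D_i=n^{-1}\sum_{j\ne i}G(y_i,y_j)$. Then $ED_i^2\le2C_0^2$, so $\sum D_i^2\le8C_0^2n$ with probability at least $3/4$. On that event, deleting $S$ removes at most $2n\sum_{i\in S}D_i\le8C_0\sqrt a\,n^2$. Take $a$ small. □

### A.2 Proof of Theorem 1

We may assume $N\ge1$. In the nonparametric model we simply enlarge $\sigma$, and in the normal model we add independent normal noise to the data. Thus $\sigma^{-d}=n^{1-o(1)}$.

Fix a small $\eta$ and a large $A$. Take $u$ and $I$ from Lemma 2, and write $v_j,w_j$ for the functions associated with cluster $j$. Then
$$N|I|=o(k^2),\qquad N|I|=n^{o(1)},\qquad\int v_j\le2|I|,\qquad\int|t|^2v_j(t)\,dt\le k^C. \tag{3}$$
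Put $\delta=A/k$ and $\beta=1/\{8(d+1)(d+2)\}$.

**The statistics.** Divide $\Theta$ into cubic blocks $b$ of side $\ell=1/\lceil n^\beta\rceil$, with centers $x_b$. In the concentric cube of side $\ell/2$ of each block, choose $W=n^{1-d\beta-o(1)}$ points $x$ at mutual distances greater than $2k\sigma$. For $0\le s\le\delta$ define
$$Z_x(s)=\prod_{i=1}^n\Big\{1-s\,u\Big(\frac{y_i-x}\sigma\Big)\Big\}.$$
These variables depend on disjoint balls of radius $k\sigma$, which we call windows. Let $S_b(s)$ be the average of the $W$ values $Z_x(s)$ in block $b$, each clipped to $[-n^\beta,n^\beta]$. Define also the polynomial
$$\Psi_b(s)=\sigma^d\sum_jh_j(x_b)\int\big[1-\{1-sv_j(t)\}^{n_j}\big]\,dt .$$

**Their means.** In this step the observations are not reduced modulo 1. Given the centers, the expectation of $Z_x(s)^2$ is a product of factors $1-2sv_j+s^2w_j$. These lie in $[0,1]$ because $s\sqrt k\le2$. So $EZ_x(s)^2\le1$, and clipping changes the mean by at most $n^{-\beta}$.

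Next, $EZ_x(s)=\prod_j(1-q_j)$, where
$$q_j=\sigma^d\int\big[1-\{1-sv_j(t)\}^{n_j}\big]\,h_j(x+\sigma t)\,dt .$$
The bracket lies between 0 and $\min(1,n_jv_j)$. By (3), $\sum q_j\le n^{o(1)}$. Splitting the integral at $|t|=n^{1/(d+2)}$ gives $\max q_j\le n^{-2/(d+2)+o(1)}$. Hence
$$\Big|\prod(1-q_j)-e^{-\sum q_j}\Big|\le\sum q_j^2\le n^{-\beta}.$$
For $|t|\le\ell/(4\sigma)$ we have $|h_j(x+\sigma t)-h_j(x_b)|\le C\ell$. The integral of $v_j$ over the remaining $t$ is at most $k^C(\sigma/\ell)^2\le n^{-\beta}$. So $|\sum q_j-\Psi_b(s)|\le n^{-\beta+o(1)}$, and
$$|ES_b(s)-e^{-\Psi_b(s)}|\le n^{-\beta+o(1)}.$$

**Their concentration.** Put $R=n^{(d+2)\beta}$. Let $\tilde S_b(s)$ be the statistic obtained after replacing every error with $|\varepsilon_i|>R$ by zero. On the torus, reduction modulo 1 does not affect $\tilde S_b(s)$, since every window is farther than $R\sigma$ from the boundary of $\Theta$.

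The number of replacements has mean at most $\mu=dn/R^2$, and $\mu\ge n^{7/8}$. By Chernoff's bound it exceeds $6\mu$ with probability at most $2^{-6\mu}$. Each replacement affects at most two windows, and $24\mu n^\beta/W\le n^{-\beta}$. Thus $|S_b(s)-\tilde S_b(s)|\le n^{-\beta}$ outside that event, and the same bound holds in expectation. This is true with or without reduction modulo 1.

The statistic $\tilde S_b(s)$ is a function of at most $n$ independent clusters. Each lies in a ball of radius $R\sigma$ and meets at most $CR^d$ windows. Changing one cluster therefore changes the statistic by at most $\gamma=CR^dn^\beta/W$. The bounded differences inequality (McDiarmid 1989) gives
$$\Pr\{|\tilde S_b(s)-E\tilde S_b(s)|>n^{-\beta}\}\le2\exp\Big(-\frac{2n^{-2\beta}}{n\gamma^2}\Big)\le\exp(-n^{3/4-o(1)}).$$
By a union bound, with probability at least $1-\exp(-n^{2/3})$,
$$|S_b(s)-e^{-\Psi_b(s)}|<n^{-\beta/2}\quad\text{for all }b\text{ and all }s\in[0,\delta]\cap n^{-1}\mathbb Z. \tag{4}$$

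**The estimator.** Let $\hat c$ be the first configuration, in a fixed order, that has a specification satisfying (4). If there is none, choose it arbitrarily. For each configuration this is an open condition on the statistics, so $\hat c$ is measurable. It remains to show that any two specifications satisfying (4), with configurations $c$ and $c'$, have $\Delta(c,c')\le\epsilon n$. Primes will refer to the second specification.

On $[0,\delta]$ we have $0\le\Psi_b\le2BN|I|\delta=o(\log n)$. This is where the hypothesis $N/T_n\to0$ is essential. Also, $\Psi_b$ has Lipschitz constant at most $2BN|I|$ there. Put $\psi_b=\Psi_b/(N|I|)$. Taking logarithms in (4) gives
$$|\psi_b-\psi_b'|\le n^{-\beta/2+o(1)}\le e^{-\beta k/3}\quad\text{on }[0,\delta].$$

For complex $s$ with $|1-s|\le1$ and for $v\in[0,1]$, we have $|1-sv|\le1$. The map $v\mapsto(1-sv)^m$ is therefore $2m$-Lipschitz on $[0,1]$. For $|z|\le1$ this yields
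$$|\psi_b(1-z)|\le4B,\qquad\Big|\psi_b(1-z)-\frac1n\sum_jh_j(x_b)(1-z^{n_j})\Big|\le2B\eta .$$
Apply Lemma 3 to $(\psi_b-\psi'_b)/(8B)$, and then average over blocks. The average of $h_j(x_b)$ is $1+O(\ell)$, so
$$\sup_{|z|\le1/2}\Big|\frac1n\sum_m(c_m-c'_m)(1-z^m)\Big|\le\vartheta:=8Be^{-a_0\beta A/3}+4B\eta+o(1).$$
Cauchy's estimate gives $|c_m-c'_m|\le2^m\vartheta n$. A partition has at most $n/l$ clusters of size greater than $l$, so $\Delta(c,c')/n\le2^{l+1}\vartheta+2/l$. Choose $l$, and then $\eta$ and $A$, to make this less than $\epsilon$. □

### A.3 Proof of Theorem 2

In the normal model let $f=\varphi$ and $\omega=3\sqrt{\log k}$. In the nonparametric model give every cluster the center density $h=1$ and the error density $f=K_\omega$, with $\omega\ge1$ fixed so that the second moment is at most $d$.

Along a subsequence, $N\ge\kappa k^2\omega^d$ for some $\kappa>0$. It suffices to treat equality. In the normal model a larger $\sigma$ is obtained by adding noise, and the nonparametric model grows with $\sigma$. We now measure lengths in units of $\sigma$, and keep the names $\Theta$ and $h$. Then $N/B\le nh\le BN$ on $\Theta$.

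Finite signed measures on finite multisets of observations form a commutative Banach algebra. The product is the convolution induced by union, the norm is total variation, and the unit 1 is the point mass at the empty set. Let $S_\theta$ be the law of one observation with center $\theta$. A cluster of size $m$ at $\theta$ has law $S_\theta^m$, and $\|q(S_\theta)\|\le\|q\|$ for every power series $q$.

**The background.** Let $J=\lfloor\gamma k\rfloor$, with $\gamma\in(0,1)$ a small constant. Draw a Poisson process $X$ of centers with intensity $nh/(4J)$, and give each an independent size uniform on $\{1,\dots,J\}$. With $G(z)=(z+\dots+z^J)/J$, the observations have conditional law
$$\Gamma_X=\prod_{x\in X}G(S_x).$$
Write $\Gamma=E\Gamma_X$. Note that $\|(1-z)G\|=2/J$. Take $Q$ from Lemma 5 with $\delta=6e^3/J$, so that $k\delta\le A$ for a constant $A$. We claim that
$$n\int\|Q(S_\theta)\Gamma\|\,h(\theta)\,d\theta\to0. \tag{5}$$

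First let $\theta$ be any point of the torus, or a point of the interval at distance at least $2k^{2/3}$ from its ends. Cover the ball of radius $k^{2/3}$ about $\theta$ with $k^{O(1)}$ disjoint cubes of diameter $a_1/\omega$. The intensity of $X$ is at least $\kappa k\omega^d/(4B\gamma)$. For small $\gamma$, each cube thus holds a Poisson number of centers with mean at least $20k$. With probability at least $1-e^{-3k}$, every cube holds at least $k$ centers.

On that event $X$ contains disjoint sets $X_1,\dots,X_k$, each satisfying the hypothesis of Lemma 4. On the torus we apply the lemma in a chart around $\theta$ and then wrap, which does not increase $L^1$ norms. The lemma implies $|1-\sum\alpha_x|\le1/k$, so
$$\Big\|(1-S_\theta)-\sum_{x\in X_i}\alpha_x(1-S_x)\Big\|\le\frac2k .$$
For $x\in X_i$ we have $\|(1-S_x)\Gamma_{X_i}\|\le2/J$. Hence $\|(1-S_\theta)\Gamma_{X_i}\|\le4/J+2/k\le6/J$. Multiplying over the disjoint sets gives $\|(1-S_\theta)^k\Gamma_X\|\le(6/J)^k$. By Lemma 5,
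$$\|Q(S_\theta)\Gamma_X\|\le2^{10}\{6/(J\delta)\}^k=2^{10}e^{-3k}.$$
Off the event the norm is at most $\|Q\|\le C$. These values of $\theta$ therefore contribute $O(n^{-2})$ to (5).

Now let $\theta$ be within $2k^{2/3}$ of an end of the interval. The number of centers within $k^{-1/2}$ of $\theta$ is Poisson with mean at least $\sqrt k/C$. There are at least six of them, except with probability $o(k^{-3})$. Each such center $x$ satisfies
$$\|(1-S_\theta)G(S_x)\|\le2/J+\|S_\theta-S_x\|\le Ck^{-1/2}.$$
Since $\|Q/(1-z)^6\|\le C$, we obtain $\|Q(S_\theta)\Gamma\|\le Ck^{-3}$. The contribution to (5) is $O(Nk^{2/3}k^{-3})=O(\omega k^{-1/3})$, which tends to zero. This proves (5).

**Two indistinguishable priors.** Let $Q_m^\pm$ be the positive and negative parts of $Q_m$. By Lemma 5 we can fix $\eta>0$ with $\eta\sum m|Q_m|\le1/4$ for all $n$. For each sign, add to the background independent Poisson$(\eta nQ_m^\pm)$ numbers of clusters of size $m$, for $m\ge0$, with centers drawn from $h$. Clusters of size zero add nothing and are not counted. The added observations have law $\exp(\Lambda^\pm-\nu)$, where
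$$\Lambda^\pm=\eta n\int\sum_mQ_m^\pm S_\theta^m\,h(\theta)\,d\theta,\qquad\nu=\eta n\sum_mQ_m^\pm .$$
The number $\nu$ is the same for both signs because $Q(1)=0$. Now
$$e^{\Lambda^+-\nu}-e^{\Lambda^--\nu}=(\Lambda^+-\Lambda^-)\int_0^1e^{t\Lambda^++(1-t)\Lambda^--\nu}\,dt,$$
and the integral is a probability measure. The two laws of the combined observations thus differ in norm by at most $\|(\Lambda^+-\Lambda^-)\Gamma\|$. This tends to zero by (5).

If there are at most $n$ observations, add independent singleton clusters to reach $n$. Otherwise replace the sample by $n$ singletons. Then order the observations at random. These operations depend only on the observed multiset and are the same for both signs. We obtain two mixtures of the laws $P_c$ whose total variation distance tends to zero.

**Their numbers of clusters.** Before completion, the expected number of observations is at most $n/2$. It is the same for both signs because $Q'(1)=0$. The numbers of observations and of clusters are within $o(n)$ of their means in probability. Indeed, clusters of size at most $k$ contribute variance $O(nk)$, and by Lemma 5 the larger ones contain $O(n/\sqrt k)$ observations on average.

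Under the two mixtures, $p/n$ therefore concentrates at two values that differ by
$$\eta\Big|\sum_{m\ge1}Q_m\Big|=\eta Q_0\ge\eta e^{-A}.$$
Take $\epsilon=\eta e^{-A}/3$. For any $\hat p$, the probabilities of $\{|\hat p-p|>\epsilon n\}$ under the two mixtures sum to at least $1-o(1)$. □

### A.4 Proof of Theorem 4

**Sufficiency.** Fix $\eta>0$ and choose $\rho\to\infty$ with $N\rho^d\to0$. In case (b), choose it so that also $\rho^2/\log n\to\infty$. For the description that generated the data, under any partition,
$$\Pr(\text{not tight})\le2^ne^{-\eta n\rho^2/4},\qquad\Pr(\text{not sparse})\le2^{n+1}(CN\rho^d)^{\eta n/2}. \tag{6}$$
The first is a union bound over sets of large errors. For the second, reveal the centers in order. Each falls within $4\rho\sigma$ of an earlier one with conditional probability at most $CN\rho^d$. Repeat this in the reverse order, and note that a center which is not isolated is counted in one of the two passes.

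Let $\chi$ be the indicator of the open set of samples that have a tight and sparse description with the true configuration $c$. By (6), $E_c\chi\to1$ uniformly. Let $\mathcal F=\{c':\Delta(c,c')>25\eta n\}$.

*Case (a).* Applying Lemma 6 in both directions shows that no sample has tight and sparse descriptions with configurations $c$ and $c'\in\mathcal F$. By (6), $n^{-1}\log\max_{c'\in\mathcal F}E_{c'}\chi\to-\infty$. Since $\pi(c)\ge e^{-Cn}$, (1) gives consistency.

*Case (b).* If $c'\in\mathcal F$ has $p'\le p+3\eta n$, Lemma 6 gives $E_{c'}\chi\le2^ne^{-\eta n\rho^2/4}$. Since $\pi(c)\ge e^{-3n\log n}$, (1) disposes of these configurations. It remains to treat $\mathcal F'=\{c':p'>p+3\eta n\}$.

Put $m=\lfloor\log n\rfloor$, and cut each true cluster into $\lceil n_j/m\rceil$ pieces of size at most $m$. The resulting configuration $\tilde c$ has at most $n/m$ extra clusters. By Lemma 1(c),
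$$\pi(\mathcal F')/\pi(\tilde c)\le\exp\{-3\eta n\log n+O(n\log\log n)\}. \tag{7}$$

To compare $P_c$ with $P_{\tilde c}$, augment the true model with a center for each piece. The first piece of cluster $j$ receives $\theta_j$. The others receive independent draws from $h$ conditioned to lie within $\sigma$ of $\theta_j$. The chain rule and the data processing inequality give
$$\mathrm{KL}(P_c\,\|\,P_{\tilde c})\le(n/m)\log(C\sigma^{-d})+n/2=O(n),$$
where we used $\sigma\ge n^{-B}$. The positive part of a log likelihood ratio has mean at most $\mathrm{KL}+1$. So $P_c(\mathbf y)\le e^{n\sqrt{\log n}}P_{\tilde c}(\mathbf y)$ with $P_c$-probability tending to one, uniformly in $c$. Keeping only the term $\tilde c$ in the denominator of the posterior, we get
$$E_c\,\pi(\mathcal F'|\mathbf y)\le o(1)+e^{n\sqrt{\log n}}\,\pi(\mathcal F')/\pi(\tilde c).$$
This tends to zero by (7).

**Necessity.** Pass to a subsequence on which, for some $\kappa>0$, we have $N\ge\kappa$ in case (a), or $N\ge\kappa(\log n)^{-d/2}$ in case (b). Let $P_0$ be the law for $n$ singletons. Let $c^*$ consist of $t=\lfloor an\rfloor$ pairs and $n-2t$ singletons. Put $\gamma=0.9$ in case (a), and $\gamma=0.9\,n^{-1/3}$ in case (b). We first show that, for a small $a>0$, all test functions satisfy
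$$E_0\chi\to1\quad\Longrightarrow\quad E_{c^*}\chi\ge\gamma^t/4\ \text{ eventually}. \tag{8}$$
A test for a larger $\sigma$ can be simulated by adding noise, so we may assume equality in the bound on $N$.

Let $m_1$ and $m_2$ be the densities of a singleton and of a pair, and put $H(y,y')=m_2(y,y')/\{m_1(y)m_1(y')\}$. On $\Theta$, $m_1$ is bounded above and below by positive constants. The likelihood ratio $P_{c^*}(\mathbf y)/P_0(\mathbf y)$ is the average of $\prod_{l\le t}H(y_{i_l},y_{j_l})$ over sequences of $2t$ distinct indices. There are at most $n^{2t}$ such sequences.

In case (a), let $G=H\,1_{\Theta\times\Theta}$. Then $G\le C\sigma^{-d}\le Cn$ and $E_0(G|y_1)\le1$. Also $E_0G$ is the probability that both members of a pair fall in $\Theta$, which tends to one.

In case (b), let $G$ be the indicator of $\{y,y'\in\Theta,\ |y-y'|\le\sigma\sqrt{\log n}\}$ divided by its $P_0$-probability. That probability has exact order $1/n$, so $G\le Cn$ and $E_0(G|y_1)\le C$. On this set, completing the square gives $m_2\ge C^{-1}\sigma^{-d}n^{-1/4}$. Hence $H\ge n^{-1/3}G$.

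In both cases Lemma 7 applies to $G$ and supplies $a$. Summing over the pairs one at a time gives $P_{c^*}(\mathbf y)\ge\gamma^tP_0(\mathbf y)$ with $P_0$-probability at least $1/2$. This proves (8).

Return to the original $\sigma$, and let $\chi$ be the indicator of $\{\pi(p\ge n-t/2\mid\mathbf y)\ge1/2\}$. If the posterior of $p/n$ concentrated at 1 under $P_0$, then $E_0\chi\to1$. Where $\chi=1$, we have $\pi(c^*|\mathbf y)\le\pi(p\ge n-t/2\mid\mathbf y)$, because $c^*$ has $n-t$ clusters. Multiplying by the marginal density and integrating gives
$$E_{c^*}\chi\le\pi(p\ge n-t/2)/\pi(c^*).$$
By Lemma 1, the right side is at most $2^{-t/2}e^{O(\sqrt n)}$ in case (a), and at most $n^{-t/2}e^{O(n\log\log n)}$ in case (b). Both bounds contradict (8). □
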